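\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\CF}{\operatorname{CF}}
\newcommand{\NCF}{\operatorname{NCF}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\eNC}{e^{\mathrm{NC}}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Fixed-Set Identity for Contextual Fraction:\\
A Direct Proof on Permutation Gain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite connected simple graph whose edges carry permutations of a finite
set determines a holonomy group $H$ with fixed set $F$. If the graph has an
edge, each $H$-invariant distribution $p$ at a root induces an empirical model
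$e$, and Katende proved that
\[
\NCF(e)=p(F),\qquad \CF(e)=1-p(F).
\]
We derive this identity directly from the definition of the contextual
fraction. One inequality is a union bound, and the other is obtained by
conditioning on the root state lying in $F$. No linear program is formed, no
individual assignment is weighed, and neither inequality uses invertibility of
the gains. The same two steps apply to arbitrary maps on oriented edges,
provided a spanning tree points away from the root. In that setting they show,
for every empirical model on the edges, that the identity holds up to an error
no larger than the sum of the probabilities of violating the edge relations.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Probability tables that agree on their overlaps may admit a joint explanation
for only part of their mass. The largest such part is the noncontextual
fraction $\NCF$, and the remainder is the contextual fraction $\CF$
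\cite{AB2011,ABM2017}. Katende \cite[Theorem~3.3]{Katende2026} determined
these quantities for models in which a random root state is carried along the
edges of a finite connected graph by permutations. When the root distribution
$p$ is invariant under the holonomy group $H$,
\begin{equation}
\label{eq:intro}
\NCF(e)=p(\Fix(H)).
\end{equation}
The exact algorithm, query lower bound, and dynamic data structure of that
paper all rest on this identity.

The proof below follows one event: that the root state belongs to $\Fix(H)$.
A noncontextual part of $e$ gives this event probability one, so its weight
cannot exceed $p(\Fix(H))$. Conditioning on the same event produces a
noncontextual part of exactly that weight.

\subsection{Proof context and relation to prior work}

The only earlier proof of \eqref{eq:intro} known to us is the one in
\cite{Katende2026}. It has three stages. The definition of $\NCF$ is converted
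into a linear program indexed by global assignments (Proposition~2.3 there).
The assignments consistent with the support are then classified (Lemma~3.2).
Finally, injectivity of the transports shows that these assignments occupy
disjoint rows, which bounds their weights one at a time and verifies that the
bounds can be met together (Theorem~3.3). The companion paper
\cite{Katende2026b} applies packing programs to other classes of models.

The link between consistent assignments and fixed points belongs to gain-graph
theory \cite{GT1987,Zaslavsky2009}, and it appears for permutation-labelled
contextuality games in \cite{Gnacinski2015}. Montanhano \cite{Montanhano2021}
relates contextuality to holonomy. For translations of a finite abelian group,
Kharoof and Okay \cite[Proposition~3.20]{KO2023} identify the models obeying
given edge relations with distributions on orbits.

Both tools used here are standard. Our union bound is a logical Bell
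inequality in the sense of Abramsky and Hardy \cite{AH2012}. Bounding a local
or noncontextual fraction through such an inequality follows
\cite{EPR1992,BKP2006} and \cite[Theorem~1]{ABM2017}. Conditioning on the event
that coupled variables agree is part of the coupling method
\cite{Lindvall1992}, and couplings underlie the approach to contextuality in
\cite{DK2016}. These references are given for credit; the proofs below invoke
none of their results.

\subsection{Contributions and originality}

The paper contains two results.

\begin{enumerate}
\item Theorem~\ref{thm:main} is \eqref{eq:intro} under its original
hypotheses, with a direct two-step proof. The statement and the optimal
noncontextual part are Katende's. The contribution is an argument that needs
neither the linear program nor the analysis of its rows and columns.

\item Theorem~\ref{thm:stable} applies the same steps to noninvertible gains,
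with a spanning tree directed away from the root, and to compatible tables
that may violate the edge relations. It is not needed for the first result.
\end{enumerate}

\section{Contextual Fraction as a Mixture Weight}
\label{sec:background}

Throughout, $G=(V,E)$ is a finite connected simple graph with $|V|\geq2$, and
$O$ is a finite nonempty set of states. The observables are the vertices and
the contexts are the edges. In this scenario the definitions of
\cite{AB2011,ABM2017} read as follows.

\begin{definition}[Empirical model]
An \emph{empirical model} $e$ assigns to each edge $uv$ a probability
distribution $e_{uv}$ for the pair of states at $u$ and $v$, subject to
\emph{compatibility}: all edges at a vertex $v$ give it the same marginal,
written $e_v$. A random assignment $Y\in O^V$ \emph{realizes} $e$ if
$(Y_u,Y_v)$ has law $e_{uv}$ on every edge. A model that has a realization is
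\emph{noncontextual}.
\end{definition}

\begin{definition}[Contextual fraction]
The number $\NCF(e)$ is the largest $\lambda\in[0,1]$ for which
\begin{equation}
\label{eq:mixture}
e=\lambda\eNC+(1-\lambda)e'
\end{equation}
with $\eNC$ a noncontextual model and $e'$ an empirical model. Set
$\CF(e)=1-\NCF(e)$.
\end{definition}

\section{The Identity on Permutation Gain Graphs}
\label{sec:model}

We recall the model of \cite{Katende2026}. The gains are permutations
$\sigma_{uv}$ of $O$, one for each oriented edge, and reversing an edge
inverts its gain. Given a spanning tree $T$ with root $r$, the transports are
defined by
\begin{equation}
\label{eq:transport}
\tau_r=\id,\qquad
\tau_v=\sigma_{uv}\tau_u\quad\text{when $u$ is the parent of $v$ in $T$}.
\end{equation}
The holonomy group $H$ is generated by the permutations
$h_{uv}=\tau_v^{-1}\sigma_{uv}\tau_u$. A point is fixed by a group exactly
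when it is fixed by the generators, so $F=\Fix(H)$ is the set
\begin{equation}
\label{eq:fixed}
F=\{a\in O:\sigma_{uv}\tau_u a=\tau_v a\text{ for every edge }u\to v\}.
\end{equation}
Let $A$ be a random state with distribution $p$, and put
\begin{equation}
\label{eq:model}
e_{uv}=\Law(\tau_uA,\ \sigma_{uv}\tau_uA).
\end{equation}
Written out, $e_{uv}(x,y)=\Pr(\tau_uA=x)\,\mathbf 1[y=\sigma_{uv}x]$, which is
\cite[(3.2)]{Katende2026}.

The hypothesis on $p$ has two equivalent forms. The marginals of $e_{uv}$ are
the laws of $\tau_uA$ and $\tau_vh_{uv}A$. Each vertex $v$ lies on a tree
edge, whose holonomy is trivial and whose marginal at $v$ is therefore
$\Law(\tau_vA)$. Thus $e$ is compatible exactly when every $h_{uv}A$ has law
$p$, that is, when $p$ is $H$-invariant. In that case $e_r=p$, and substituting
$h_{uv}A$ for $A$ in $e_{vu}$ shows that the two orientations of an edge
describe the same table.

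\begin{theorem}[Fixed-set identity {\cite[Theorem~3.3]{Katende2026}}]
\label{thm:main}
If the family \eqref{eq:model} is compatible, or equivalently if $p$ is
$H$-invariant, then
\[
\NCF(e)=p(F),\qquad \CF(e)=1-p(F).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $Y$ be any random assignment. Whenever
$Y_v=\sigma_{uv}Y_u$ on every edge, the tree edges give $Y_v=\tau_vY_r$, and
substituting this back gives $Y_r\in F$. By the union bound,
\begin{equation}
\label{eq:union}
1\leq\Pr(Y_r\in F)+\sum_{u\to v}\Pr(Y_v\neq\sigma_{uv}Y_u).
\end{equation}
Given a decomposition \eqref{eq:mixture}, take $Y$ to realize $\eNC$. Each
event in \eqref{eq:union} is read from a single edge. Under $e$ the first has
probability $p(F)$ and the others have probability zero. Since
$\lambda\eNC\leq e$ entrywise, multiplying \eqref{eq:union} by $\lambda$ gives
$\lambda\leq p(F)$.

\emph{Lower bound.} Conditioning \eqref{eq:model} on $A\in F$ and on
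$A\notin F$ writes
\[
e=p(F)\,e^{\mathrm{in}}+(1-p(F))\,e^{\mathrm{out}},
\]
where a term of weight zero may be any noncontextual model. When $A\in F$, the
pair in \eqref{eq:model} equals $(\tau_uA,\tau_vA)$. Hence the assignment
$(\tau_vA)_{v\in V}$, conditioned on $A\in F$, realizes $e^{\mathrm{in}}$.
Compatibility is a linear condition, so it passes from $e$ and
$e^{\mathrm{in}}$ to $e^{\mathrm{out}}$. Thus $\lambda=p(F)$ is attained.
\end{proof}

\section{Noninvertible Gains and Imperfect Transport}
\label{sec:stable}

Neither half of the proof inverts a gain, and \eqref{eq:union} remains
informative when edge violations have positive probability. This suggests a
wider setting. Give each edge of $G$ a single orientation, with the edges of
$T$ pointing away from $r$, and let the gains $\sigma_{uv}\colon O\to O$ be
arbitrary maps. There need not be a holonomy group, but \eqref{eq:transport}
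and \eqref{eq:fixed} still define $\tau_v$ and $F$.

\begin{theorem}[Stability of the identity]
\label{thm:stable}
With edges oriented and labelled as above, let $f$ be any empirical model on
$G$, and put
\[
\varepsilon=\sum_{u\to v}f_{uv}\bigl(\{(x,y):y\neq\sigma_{uv}x\}\bigr).
\]
Then
\[
\bigl|\NCF(f)-f_r(F)\bigr|\leq\varepsilon .
\]
In particular, $\NCF(e)=p(F)$ whenever the family \eqref{eq:model} built from
these maps is compatible.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:union} used only \eqref{eq:transport} and
\eqref{eq:fixed}. Multiplying it by $\lambda$ as before gives
$\NCF(f)\leq f_r(F)+\varepsilon$.

For the lower bound, place all the tables on one probability space by the
classical gluing along a tree (compare \cite{Vorobev1962}). Draw $Z_r$ from
$f_r$. Once $Z_u$ is defined, draw $W_{uv}$ from the conditional distribution
$f_{uv}(\,\cdot\mid Z_u)$ for each edge $u\to v$, and set $Z_v=W_{uv}$ if that
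edge lies in $T$. By compatibility and induction down the tree, each $Z_u$ has
law $f_u$ and each pair $(Z_u,W_{uv})$ has law $f_{uv}$. In particular, the
required conditional distributions are almost surely defined.

Let $\Omega$ be the event that $Z_r\in F$ and $W_{uv}=\sigma_{uv}Z_u$ on every
edge. Then $\Pr(\Omega)\geq f_r(F)-\varepsilon$. On $\Omega$ the tree edges
give $Z_v=\tau_vZ_r$, so on every edge
\[
W_{uv}=\sigma_{uv}\tau_uZ_r=\tau_vZ_r=Z_v .
\]
Conditioned on $\Omega$, the assignment $Z$ therefore realizes the laws of the
pairs $(Z_u,W_{uv})$. Splitting $f$ along $\Omega$ and its complement, as in
Theorem~\ref{thm:main}, gives $\NCF(f)\geq\Pr(\Omega)$.

For the last assertion, the family \eqref{eq:model} has $\varepsilon=0$ and
root marginal $p$.
\end{proof}

Appendix~\ref{app:example} shows that the error $\varepsilon$ is attained in
both directions.

\section{Discussion and Scope}
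\label{sec:scope}

The original proof is already elementary, and two of its observations remain
in the proof of Theorem~\ref{thm:main}, at one sentence each: states propagate
down the tree, and compatibility is linear. Three other steps are no longer
needed. The first is the passage between mixtures and feasible points of a
linear program. The second is the list of supported assignments, with the
probability that each selects on each edge. The third is the disjointness
argument, used in \cite{Katende2026} for both inequalities, that no two of
these assignments select the same local event.

The last of these is not present here in another form. Disjointness can fail
for noninvertible gains, as Appendix~\ref{app:example} shows, while the proof
of Theorem~\ref{thm:main} applies word for word to a compatible family
\eqref{eq:model} in the setting of Section~\ref{sec:stable}.

The static, query, and dynamic results of \cite{Katende2026} use the identity
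only through its statement, so the present proof can be substituted without
further changes. Those results, and the separate constraint-satisfaction
dichotomy in that paper, are not reproved here.

\section{Conclusion}
\label{sec:conclusion}

For a compatible model on a finite connected permutation gain graph, the
noncontextual fraction is the probability that the root state is fixed by the
holonomy. A union bound shows that no larger weight is possible, and
conditioning on that event attains it.

\appendix
\section{Two Concrete Triangles}
\label{app:example}

Let $G$ be the triangle with tree edges $r\to u$ and $r\to v$ and chord
$u\to v$.

\paragraph{Failure of disjointness.}
Take $O=\{0,1,2,3\}$ with $p$ uniform. Let both tree gains send $1$ to $0$ and
fix the other states, and let the chord gain be the transposition $(2\ 3)$.
The tree edges give $u$ and $v$ the marginal
$(\frac12,0,\frac14,\frac14)$. The chord gain preserves it, so
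\eqref{eq:model} is compatible. Here $F=\{0,1\}$ and $\NCF(e)=\frac12$,
although the assignments transported from $0$ and from $1$ both select the
event $(0,0)$ on the chord.

\paragraph{Sharpness of the error term.}
Take $O=\{0,1\}$ and $t\in[0,1]$. Let $f$ have uniform vertex marginals, with
the endpoints of each tree edge always equal and those of the chord equal with
probability $t$. If all gains are the identity, then $F=O$ and
$\varepsilon=1-t$, so Theorem~\ref{thm:stable} gives $\NCF(f)\geq t$. If the
chord gain is changed to $(0\ 1)$, then $F=\varnothing$ and $\varepsilon=t$,
so it gives $\NCF(f)\leq t$. Hence $\NCF(f)=t$, and each of the two bounds is
attained.

\end{document}
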